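# The price of one or two large Hessian eigenvalues in difference-of-convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study how far second-order information can improve the $O(L\Delta/\varepsilon)$ bound of Liu and Takeda for minimizing $f+h-g$, where $f$ is $L$-smooth and $h$, $g$ are convex. Here $\Delta$ bounds the initial objective gap and $\varepsilon$ is the target for the squared proximal residual. We assume a known upper bound on the Hessian of $f$, with $r$ eigenvalues equal to $\Lambda$ and the others equal to $\lambda\in[1,\Lambda]$, and we count evaluations of $g$ and of its subgradients. Suppose that the dimension is sufficiently large and that $\lambda\Delta/\varepsilon$ exceeds a constant multiple of $\log(2\Lambda/\lambda)$. For $r=1$, the complexity is $\Theta(\lambda\log(2\Lambda/\lambda)\Delta/\varepsilon)$, with or without randomization. For $r=2$, the deterministic complexity is $\Theta(\sqrt{\lambda\Lambda}\,\Delta/\varepsilon)$, and randomization saves at most a squared logarithm. The lower bounds hold even when $f$ is a known quadratic, $h=0$ and $g$ is smooth. The upper bounds come from a new method that allows nonsmooth $h$ and $g$.

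## 1 Introduction

This paper concerns the difference-of-convex (DC) problem

$$\min_{x\in\mathbb R^n}\ F(x)=f(x)+h(x)-g(x),\tag{1.1}$$

where $f$ is differentiable, $h$ is proper, closed and convex, and $g$ is real-valued and convex. We are given $x^0\in\operatorname{dom}h$ with $F(x^0)-\inf F\le\Delta$, and we seek a point whose squared proximal residual is at most $\varepsilon$.

Liu and Takeda [11] proposed to bring second-order information on $f$ into the solution of (1.1). Their method linearizes $g$, approximately minimizes a model containing an approximate Hessian of $f$, and performs a line search. In their experiments, the approximate Hessian differs from a multiple of the identity by a matrix of rank one or two. Their complexity result [11, Theorem 3.10], however, shows no benefit from this information. If $L$ is the Lipschitz constant of $\nabla f$, the constants $c_k$ and $\theta_k$ in that theorem never exceed $1/(2L)$. The guarantee is therefore never better than $2L\Delta/\varepsilon$ iterations.

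We examine this question in a setting favorable to low-rank second-order models. The curvature of $f$ is bounded above by a known matrix

$$H=\lambda I+(\Lambda-\lambda)P,\qquad \kappa:=\Lambda/\lambda\ge1,\tag{1.2}$$

where $P$ is an orthogonal projector of small rank $r$. An example is a least squares loss whose design matrix has $r$ dominant singular values. One might hope to replace $L=\Lambda$ by $\lambda$ in the complexity bound.

Earlier results do not decide whether this is possible. Spectral preconditioning removes large eigenvalues from the leading term in [7], but it uses Lipschitz continuity of the Hessian of the whole objective. On the negative side, [5] gives the lower bound $\Omega(\lambda\Delta/\varepsilon)$. The low-dimensional bounds of [6] and [9] give, respectively, $\Omega(\log(\Lambda\Delta/\varepsilon))$ for $r=1$ and $\Omega(\sqrt{\Lambda\Delta/\varepsilon})$ for deterministic methods with $r=2$. Both are negligible compared with $\lambda\Delta/\varepsilon$ as $\varepsilon\to0$. Recently, gradient descent was shown to be optimal in dimension seven [15], and optimal up to logarithms in dimension six [16]. These results concern larger values of $r$.

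We show that one or two large eigenvalues do affect the leading term, and we determine by how much. Our contributions are the following.

- We prove lower bounds for all algorithms, when $n$ and $\lambda\Delta/\varepsilon$ are sufficiently large (Theorem 4.1). One large eigenvalue forces $\Omega(\lambda\log(2\kappa)\Delta/\varepsilon)$ oracle calls. Two force $\Omega(\sqrt{\lambda\Lambda}\,\Delta/\varepsilon)$ calls for deterministic algorithms, and this number divided by $\log^2(2\kappa)$ for randomized ones.
- For $\lambda\ge1$ and every fixed $r$, we give a method that needs $O(\lambda\Delta/\varepsilon+\log(2\kappa))$ subgradients and proximal mappings (Theorem 3.3). Each iteration performs an $r$-dimensional search, which costs $O(\log(2\kappa))$ function values for $r=1$ and $O(\sqrt\kappa)$ for $r=2$. No relation between $h$ and $P$ is required.

Section 2 fixes the notation and the oracle model. The method and its analysis are in Section 3, and the lower bounds are in Section 4. Two technical proofs are deferred to the appendices.

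## 2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_1$ for the $\ell_1$ norm, and $|\cdot|$ for the maximum norm on $\mathbb R^r$. We set $Q=[-1,1]^r$ and

$$S_1(K)=\log(2K),\qquad S_r(K)=K^{(r-1)/2}\quad(r\ge2).$$

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Constants hidden in $O_r(\cdot)$ depend only on $r$.

We measure stationarity by the residual used in [11].

**Definition 2.1.** (Approximate stationarity) *For $x\in\operatorname{dom}h$ and $\xi\in\partial g(x)$, let*

$$R(x,\xi)=\|x-\operatorname{prox}_h(x-\nabla f(x)+\xi)\|.$$

*The pair $(x,\xi)$ is $\varepsilon$-stationary if $R(x,\xi)^2\le\varepsilon$.*

**Assumption 2.2.** *A matrix $H$ of the form (1.2), with $\lambda\ge1$ and $r\ge1$, is known, and*

$$f(x+d)\le f(x)+\langle\nabla f(x),d\rangle+\tfrac12d^\top Hd\qquad\text{for all }x,d.$$

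The condition $\lambda\ge1$ reflects the unit step in $R$. We use orthonormal coordinates $x=(y,z)$ in which $y\in\mathbb R^r$ represents $Px$.

An *oracle call* at $x$ returns $g(x)$ and, on request, some $\xi\in\partial g(x)$. An algorithm must return one of its query points. A randomized algorithm must succeed with probability at least $2/3$ on every instance. Calls made during a line search are counted, while arithmetic is not.

For $x\in\operatorname{dom}h$, define the model decrease

$$D(x,\xi)=h(x)-\min_u\Big\{\langle\nabla f(x)-\xi,u-x\rangle+\frac\lambda2\|u-x\|^2+h(u)\Big\}.\tag{2.1}$$

The minimizer is given by one proximal mapping of $h/\lambda$.

**Lemma 2.3.** *We have $R(x,\xi)^2\le2\lambda D(x,\xi)$.*

*Proof.* Let $v=\nabla f(x)-\xi$ and $d=\operatorname{prox}_h(x-v)-x$. Since $-v-d\in\partial h(x+d)$, we have $\langle v,d\rangle+h(x+d)-h(x)\le-\|d\|^2$. Take $u=x+d/\lambda$ in (2.1). The convexity of $h$ gives $D\ge\|d\|^2/\lambda-\|d\|^2/(2\lambda)$. □

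## 3 A method with a volume barrier

When $h=0$, one can alternate a search in $y$ with a gradient step in $z$. For general $h$, this can get stuck at a kink that couples $y$ and $z$. We instead represent the iterate as a convex combination of stored points and search over the weights. A barrier keeps the stored points spread out in $y$. Storing subproblem solutions is familiar from simplicial decomposition [14], and the analysis is in the spirit of potential reduction [10].

Replace each of $f$, $h$, $g$ by its composition with $x\mapsto\sqrt{\varepsilon/2}\,x/\lambda$, multiplied by $2\lambda/\varepsilon$. Then $H$ has eigenvalues $\kappa$ and $1$, and the initial gap is at most $2\lambda\Delta/\varepsilon$. By Lemma 2.3, it suffices to reach $D\le1$, where (2.1) is now taken with coefficient $1$ in place of $\lambda$. We work in these units throughout this section.

We add an auxiliary variable $\zeta\in\mathbb R^r$, which will provide the initial spread. For $w=(x,\zeta)$, let

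$$\phi(w)=f(x)-g(x)-\tfrac12\|x\|^2-\|\zeta\|^2,\qquad \psi(w)=h(x)+\tfrac12\|x\|^2+\tfrac32\|\zeta\|^2,$$

and let $Aw=\sqrt\kappa\,y-\zeta$. Then $\phi+\psi=F(x)+\frac12\|\zeta\|^2$, the function $\psi$ is $1$-strongly convex, and $\|A\|^2\le2\kappa$. For $\xi\in\partial g(x)$, put $v=(\nabla f(x)-\xi-x,\,-2\zeta)$. Assumption 2.2 and the inequality $\frac\kappa2\|y\|^2-\|\zeta\|^2\le\|Aw\|^2$, applied to $w'-w$, give

$$\phi(w')\le\phi(w)+\langle v,w'-w\rangle+\|A(w'-w)\|^2.\tag{3.1}$$

A *mixture* $\mu=\sum_i\theta_i[w_i]$ is a finite list of points $w_i\in\operatorname{dom}\psi$ with positive weights summing to one. Its mean is $\bar w=\sum_i\theta_iw_i$, and $\operatorname{var}\mu=\sum_i\theta_i\|w_i-\bar w\|^2$. With $\hat a_i=(1,Aw_i)\in\mathbb R^{r+1}$ and $\theta_I=\prod_{i\in I}\theta_i$, define

$$\Phi(\mu)=\phi(\bar w)+\sum_i\theta_i\psi(w_i),\qquad V(\mu)=\sum_{\#I=r+1}\theta_I\,|\det(\hat a_i)_{i\in I}|.$$

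Let $a_i=A(w_i-\bar w)$. Replacing $\hat a_i$ by $(1,a_i)$ does not change these determinants. Expanding them along the first row and using Hadamard's inequality, we obtain

$$V(\mu)\le V'(\mu):=\sum_{\#J=r}\theta_J|\det(a_i)_{i\in J}|\le\Big(\sum_i\theta_i\|a_i\|\Big)^r\le(2\kappa\operatorname{var}\mu)^{r/2}.\tag{3.2}$$

### 3.1 The search and the reweighting

For $q:Q\to\mathbb R$, we call $p$ a *$K$-upper gradient* at $\alpha$ if

$$q(\alpha')\le q(\alpha)+\langle p,\alpha'-\alpha\rangle+K|\alpha'-\alpha|^2\qquad\text{for all }\alpha'\in Q.$$

The next lemma adapts the trapping methods of [4, 9] to nonsmooth functions. It is proved in Appendix A.

**Lemma 3.1.** (Low-dimensional search) *Let $K\ge1$ and $\eta\in(0,1]$, and suppose that $q$ has a $K$-upper gradient at every point of $Q$. Using $O_r(S_r(K/\eta))$ values of $q$, one can deterministically find $\alpha\in Q$ such that:*

(i) *$q(\alpha)\le q(0)-\eta|\alpha|$;*

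(ii) *if $|\alpha|\le\frac12$, then every $K$-upper gradient $p$ at $\alpha$ satisfies $\|p\|_1\le3\eta$.*

We next construct the family of mixtures over which we search.

**Lemma 3.2.** (Reweighting) *There are $\Gamma\ge1$ and $\omega\in(0,1]$, depending only on $r$, with the following property. Suppose that $V(\mu)>0$ and $\operatorname{var}\mu\le4$. Then there are a basis $b_1,\dots,b_r$ of $\mathbb R^r$ and mixtures $\mu_\alpha$, $\alpha\in Q$, on the same points as $\mu$, with weights affine in $\alpha$ and $\mu_0=\mu$, such that the following statements hold for all $\alpha,\alpha+\delta\in Q$.*

(i) *The means $\bar w_\alpha$ satisfy $A(\bar w_{\alpha+\delta}-\bar w_\alpha)=\sum_j\delta_jb_j$, and $\|\sum_j\delta_jb_j\|^2\le\frac\kappa2|\delta|^2$.*

(ii) *The function $\ell(\alpha)=\log V(\mu_\alpha)$ satisfies $\|\nabla\ell(\alpha)\|_1\le\Gamma$ and*

$$|\ell(\alpha+\delta)-\ell(\alpha)-\langle\nabla\ell(\alpha),\delta\rangle|\le\Gamma|\delta|^2.$$

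(iii) *If $\hat u\in\operatorname{dom}\psi$, $A(\hat u-\bar w_\alpha)=\sum_j\beta_jb_j$ and $t>0$, then*

$$V\Big(\frac{\mu_{\alpha+\delta}+t[\hat u]}{1+t}\Big)\ge\frac{1+\omega t|\beta|}{(1+t)^{r+1}}\,V(\mu_{\alpha+\delta}).$$

*Proof.* The zonotope $Z=\{\sum_i\sigma_i\theta_ia_i:\sigma_i\in[-1,1]\}$ has volume $2^rV'(\mu)$; see [12]. Choose $r$ points $z_j=\sum_i\sigma_{ij}\theta_ia_i$ of $Z$ maximizing $|\det(z_1,\dots,z_r)|$. By Cramer's rule, $Z\subseteq\sum_j[-1,1]z_j$. Comparing volumes gives $|\det(z_1,\dots,z_r)|\ge V'(\mu)\ge V(\mu)$.

Set $b_j=z_j/(4r)$ and $e_{ij}=(\sigma_{ij}-\sum_l\theta_l\sigma_{lj})/(4r)$. Then

$$|e_{ij}|\le\frac1{2r},\qquad\sum_i\theta_ie_{ij}\hat a_i=(0,b_j),\qquad|\det(b_1,\dots,b_r)|\ge(4r)^{-r}V(\mu).\tag{3.3}$$

Give $\mu_\alpha$ the weights $\theta_i(\alpha)=\theta_i(1+\sum_je_{ij}\alpha_j)$. They sum to one and lie in $[\theta_i/2,3\theta_i/2]$. Statement (i) follows from (3.3) and $\|z_j\|\le2\sqrt{2\kappa}$.

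The function $\alpha\mapsto V(\mu_\alpha)$ is a nonnegative combination of products of $r+1$ affine factors. Each factor lies in $[\frac12,\frac32]$ and has partial derivatives bounded by one. Hence the first and second derivatives of this function are $O_r(V(\mu_\alpha))$, which proves (ii).

For (iii), let $\hat a=(1,A\hat u)$ and $W(\alpha')=\sum_{\#J=r}\theta_J(\alpha')|\det(\hat a,(\hat a_i)_{i\in J})|$. The left-hand side of (iii) equals

$$(1+t)^{-r-1}\big(V(\mu_{\alpha+\delta})+tW(\alpha+\delta)\big).$$

The determinant with columns $\hat a$, $(1,A\bar w_\alpha)$ and $(0,b_k)$, $k\ne j$, equals $\pm\beta_j\det(b_1,\dots,b_r)$. Each of its last $r$ columns has the form $\sum_i\theta_is_i\hat a_i$ with $|s_i|\le\frac32$. Multilinearity and (3.3) give

$$|\beta|\,(4r)^{-r}V(\mu)\le(3/2)^r\,r!\,W(0).$$

Since $W(\alpha+\delta)\ge2^{-r}W(0)$ and $V(\mu_{\alpha+\delta})\le(3/2)^{r+1}V(\mu)$, statement (iii) follows. □

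We now fix the parameters and the potential:

$$\gamma=\frac1{4(\Gamma+r+1)},\qquad\rho=\frac\omega{8\Gamma},\qquad\eta=\frac{\gamma\omega}{24},\qquad\Psi=\Phi-\gamma\log V.\tag{3.4}$$

**Algorithm 1** Volume barrier method for (1.1)

**Step 0.** Let $\mu$ be uniform on the $r+1$ points $(x^0,\zeta)$ in which $\zeta$ is zero or a standard basis vector.

**Step 1.** If $\operatorname{var}\mu>4$, replace every $w_i$ by $(w_i+\bar w)/2$ and go to Step 1.

**Step 2.** Form $\mu_\alpha$ as in Lemma 3.2. Apply Lemma 3.1 to $q(\alpha)=\Psi(\mu_\alpha)$ with $K=\kappa$, and let $\alpha$ be its output. If $|\alpha|>\frac12$, set $\mu\leftarrow\mu_\alpha$ and go to Step 1.

**Step 3.** Write $\bar w_\alpha=(x,\zeta)$. Obtain $\xi\in\partial g(x)$ and the minimizer $u$ in (2.1). If $D(x,\xi)\le1$, return $(x,\xi)$.

**Step 4.** Let $\hat u=(u,\zeta)$ and write $A(\hat u-\bar w_\alpha)=\sum_j\beta_jb_j$. Put $t=\rho/\max\{\rho,|\beta|\}$ and $\delta=-t\beta$. Set $\mu\leftarrow(\mu_{\alpha+\delta}+t[\hat u])/(1+t)$ and go to Step 1.

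### 3.2 Non-asymptotic complexity analysis

We count one iteration for each visit to Step 1.

**Theorem 3.3.** (Upper bound) *Under Assumption 2.2, Algorithm 1 returns an $\varepsilon$-stationary pair within*

$$O_r\big(\lambda\Delta/\varepsilon+\log(2\kappa)\big)$$

*iterations, whichever subgradients the oracle supplies. Each iteration uses at most one gradient of $f$, one subgradient of $g$ and one proximal mapping of $h$. It also uses $O_r(S_r(\kappa))$ values of $f$ and $g$, and values of $h$ at the stored points and at $x$ and $u$.*

*Proof.* We first check that Lemma 3.1 applies. For $\alpha\in Q$, take $v$ as in (3.1) at $\bar w_\alpha$, and define the affine functional

$$\mathcal M(\mu')=\phi(\bar w_\alpha)+\sum_i\theta'_i\big(\langle v,w'_i-\bar w_\alpha\rangle+\psi(w'_i)\big).$$

Then $\mathcal M(\mu_\alpha)=\Phi(\mu_\alpha)$, and (3.1) gives

$$\Phi(\mu')\le\mathcal M(\mu')+\|A(\bar w'-\bar w_\alpha)\|^2.\tag{3.5}$$

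Define $p$ by $\mathcal M(\mu_{\alpha+\delta})=\Phi(\mu_\alpha)+\langle p+\gamma\nabla\ell(\alpha),\delta\rangle$. By (3.5), Lemma 3.2(i)–(ii) and $\kappa/2+\gamma\Gamma\le\kappa$, the vector $p$ is a $\kappa$-upper gradient of $q$ at $\alpha$.

Next, we show that every nonterminal iteration reduces $\Psi$ by at least a positive constant depending only on $r$.

The contraction in Step 1 preserves $\bar w$. It reduces $\Phi$ by at least

$$\tfrac12\Big(\sum_i\theta_i\psi(w_i)-\psi(\bar w)\Big)\ge\tfrac14\operatorname{var}\mu>1,$$

and it raises $-\gamma\log V$ by $\gamma r\log2<\frac14$. An update in Step 2 reduces $\Psi$ by at least $\eta/2$.

Consider Step 4, and call the new mixture $\mu^+$. We have $|\delta|\le\rho\le\frac18$, so $\alpha+\delta\in Q$. The choice of $\delta$ gives $A\bar w^+=A\bar w_\alpha$. Thus the quadratic term in (3.5) vanishes. Moreover, Jensen's inequality gives

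$$\mathcal M([\hat u])=\phi(\bar w_\alpha)+\psi(\bar w_\alpha)-D(x,\xi)\le\Phi(\mu_\alpha)-1.$$

It follows that

$$\Phi(\mu^+)-\Phi(\mu_\alpha)\le\frac{\langle p+\gamma\nabla\ell(\alpha),\delta\rangle-t}{1+t}.$$

On the other hand, Lemma 3.2(ii)–(iii) and $t|\beta|=|\delta|$ give

$$\log V(\mu^+)-\ell(\alpha)\ge\langle\nabla\ell(\alpha),\delta\rangle-\Gamma|\delta|^2+\tfrac\omega2|\delta|-(r+1)t.$$

Combining these inequalities with $\|p\|_1\le3\eta$, $t\le1$ and (3.4), we obtain

$$\Psi(\mu^+)-q(\alpha)\le-t\big(\tfrac12-\gamma(\Gamma+r+1)\big)-|\delta|\big(\tfrac{\gamma\omega}2-\gamma\Gamma\rho-3\eta\big)=-\frac t4-\frac{\gamma\omega}4|\delta|.$$

Either $t=1$ or $|\delta|=\rho$. Since $q(\alpha)\le\Psi(\mu)$, the claimed reduction follows. All three updates keep $V$ positive.

Initially, $V=(r+1)^{-r-1}$ and $\Phi\le F(x^0)+\frac32$. For every mixture with $V>0$, the strong convexity of $\psi$ and (3.2) give

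$$\Psi(\mu)\ge\inf F+\tfrac12\operatorname{var}\mu-\tfrac{\gamma r}2\log(2\kappa\operatorname{var}\mu)\ge\inf F-\tfrac18\log(2\kappa).$$

This bounds the number of iterations. The cost of each iteration follows from Lemma 3.1. □

## 4 Lower bounds

We now show that the search cost in Theorem 3.3 must be paid about $\lambda\Delta/\varepsilon$ times, whatever the algorithm.

**Theorem 4.1.** (Lower bounds) *There are absolute constants $c,C>0$ with the following property. Let $H$ be as in (1.2), and suppose that $\tau:=\lambda\Delta/\varepsilon\ge C$ and $n\ge C\tau^3\log(\tau\kappa)$. Consider the instances of (1.1) with*

$$f(x)=\tfrac12x^\top Hx,\qquad h=0,\qquad x^0=0,\qquad g\in C^\infty,\qquad0\preceq\nabla^2g\preceq2H,$$

*for which $F$ is level-bounded and $F(0)-\inf F\le\Delta$. An algorithm that finds an $\varepsilon$-stationary pair for all these instances needs, in the worst case, at least*

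(i) *$c\tau\log(2\kappa)$ oracle calls if $r\ge1$, even if it is randomized;*

(ii) *$c\tau\sqrt\kappa$ oracle calls if $r\ge2$ and it is deterministic;*

(iii) *$c\tau\sqrt\kappa/\log^2(2\kappa)$ oracle calls if $r\ge2$, even if it is randomized.*

*These bounds remain valid if each call returns all derivatives of $g$.*

It suffices to treat $r=1$ in (i) and $r=2$ in (ii) and (iii). Indeed, we construct $F$ with $-H\preceq\nabla^2F\preceq H$ and set $g=f-F$, and these inequalities persist when $H$ increases.

Fix a $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $\chi'>0$ on $(0,1)$. Let $b(s)=\chi(2-2|s|)$. This smooth function equals one on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$.

### 4.1 Chaining low-dimensional search problems

**Definition 4.2.** (Search family) *A family of coercive $C^\infty$ functions on $\mathbb R^r$ is a search family of scale $m$ if the following conditions hold with absolute constants $C_0\ge1\ge c_0>0$.*

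(a) *All members $\varphi,\tilde\varphi$ satisfy $\varphi\ge-C_0$, $\varphi(0)\le C_0$, $|\varphi-\tilde\varphi|\le C_0$, $\|\nabla\varphi\|\le C_0$ and $\|\nabla^2\varphi\|\le C_0$.*

(b) *$\|\nabla\varphi(Y)\|\ge c_0/m$ whenever $\varphi(Y)>-1$.*

A query $Y$ is answered by the value and all derivatives of $\varphi$ at $Y$. It *opens* $\varphi$ if $\varphi(Y)\le0$. For an integer $M\ge1$, we use two notions of hardness.

- The family is *$M$-hard* if, under some distribution on it, every deterministic strategy opens $\varphi$ within $M$ queries with probability at most $\frac18$.
- It is *deterministically $M$-hard* if any $M$ successive queries can be answered online, consistently with a member that none of them opens.

**Proposition 4.3.** (Chaining) *Suppose that there is an $M$-hard search family of scale $m$. Let $T\ge1$ be an integer and let $n\ge r+CT^3\log(2TM)$. For every randomized algorithm making at most $TM/2$ queries, there is a level-bounded $C^\infty$ function $E$ on $\mathbb R^n$ such that*

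$$E(0)-\inf E\le CT,\qquad\pm\nabla^2E\preceq C\operatorname{diag}(m^2I_r,I_{n-r}),\tag{4.1}$$

*and, with probability at least $\frac12$, every query point satisfies $\|\nabla E\|\ge c_0$. For deterministic algorithms, deterministic $M$-hardness suffices.*

The hidden directions below follow the chain construction of [5]. Here each direction is also guarded by its own search problem, and all these problems share the same $r$ coordinates.

*Proof.* **Construction.** Take members $\varphi_1,\dots,\varphi_T$ of the family. For $Y\in\mathbb R^r$ and $t\in\mathbb R^T$, put $\chi_j=\chi(t_j-1)$ and $\Theta(s)=\chi((s+3)/5)$, and define

$$\begin{aligned}P_j&=\varphi_j(Y)-K_1\chi(-\varphi_j(Y))\,\Theta(t_j),\\ G_{T+1}&=\varphi_T(Y),\qquad G_j=(1-\chi_j)P_j+\chi_jG_{j+1},\\ \bar E(Y,t)&=G_1-K_2\sum_{j=1}^T\chi(t_j/3).\end{aligned}\tag{4.2}$$

Choose $K_1$ so that $K_1\Theta'\ge3$ on $[-2,1]$. Then choose $K_2$ so that

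$$\tfrac13K_2\chi'(s/3)\ge4+(C_0+K_1)\max\chi'\qquad\text{for }s\in[1,2].\tag{4.3}$$

Write $\partial_j$ for the derivative in $t_j$. In Appendix B, we show that

$$|\partial_j\bar E|\le C_1,\qquad\|\nabla^2\bar E\|\le C_1,\tag{4.4}$$

with an absolute constant $C_1$.

Let $\nu=1/(2(C_1+3)T)$ and $n_0=\lceil2\nu^{-2}\log(2T^2M)\rceil$. Select $T$ disjoint blocks of $n_0$ coordinates of $z$, and take a unit vector $u_j$ in the $j$th block. Define

$$t_j(z)=\langle u_j,z\rangle-\nu\sqrt{1+\|z\|^2},\qquad E(y,z)=\bar E(my,t(z))+\tfrac12\|z\|^2.$$

The Jacobian of $t(\cdot)$ has norm at most $2$, and $\|\sum_j\partial_j\bar E\,\nabla^2t_j\|\le\nu C_1T\le\frac12$. Hence (4.4) gives the Hessian bound in (4.1). Since $|G_1-\varphi_1|\le C_0+K_1$, the function $E$ is level-bounded and satisfies the gap bound.

**Gradient bound.** We claim that

$$t_T(z)<0\quad\Longrightarrow\quad\|\nabla E(y,z)\|\ge c_0.\tag{4.5}$$

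We have

$$\nabla_zE=z+\sum_k\partial_k\bar E\,\Big(u_k-\frac{\nu z}{\sqrt{1+\|z\|^2}}\Big).$$

If $\|z\|\ge C_1\sqrt T+2$, this vector has norm at least one. Otherwise $\nu\sqrt{1+\|z\|^2}\le\frac12$, and so

$$\langle u_j,\nabla_zE\rangle\le t_j+\partial_j\bar E+1\qquad\text{for every }j.\tag{4.6}$$

Let $j$ be the first index with $t_j\le2$. Then $G_1=G_j$ near the point considered.

If $t_j\in[1,2]$, then (4.3), $\partial_jP_j\le0$ and $G_{j+1}-P_j\le C_0+K_1$ give $\partial_j\bar E\le-4$. The right-hand side of (4.6) is then at most $-1$.

If $t_j<1$, then $G_1=P_j$ locally, and $\partial_j\bar E\le-K_1\chi(-\varphi_j)\Theta'(t_j)\le0$. The right-hand side of (4.6) is again at most $-1$ if $t_j\le-2$ or $\varphi_j(my)\le-1$. In the remaining case $\varphi_j(my)>-1$, and

$$\nabla_yE=m\big(1+K_1\chi'(-\varphi_j)\Theta(t_j)\big)\nabla\varphi_j$$

has norm at least $c_0$ by (b). This proves (4.5).

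**Information.** Draw the $\varphi_j$ from the hard distribution and the $u_j$ uniformly from their spheres, all independently. Let $E^J$ be obtained from $E$ by replacing $\chi_k$ and $\chi(t_k/3)$ by zero for all $k\ge J$.

Consider an auxiliary run of the algorithm, starting with $J=1$. Each query $(y,z)$ is answered according to $E^J$. If $my$ opens $\varphi_J$, we then increase $J$ by one. The run stops if $J$ exceeds $T$.

An answer in stage $J$ depends on $(\varphi_j,u_j)_{j<J}$ and on the value and derivatives of $\varphi_J$ at $my$. It depends on $u_J$ only if the query opens $\varphi_J$, and it depends on no later data. This has two consequences.

First, the queries made in stages $1,\dots,k$ are independent of $u_k$. A spherical cap $\{\langle u,e\rangle\ge\nu\}$ in $\mathbb R^{n_0}$, with $\|e\|=1$, has measure at most $e^{-n_0\nu^2/2}$ [2, Lemma 2.2]. By a union bound, with probability at least $\frac34$, every query in every stage $J$ satisfies $t_k(z)<0$ for all $k\ge J$. On this event, $E=E^J$ near each query, so the auxiliary run agrees with the true run. Moreover, (4.5) applies to each of its queries.

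Second, condition on the random seed, on all $u_k$, and on $\varphi_1,\dots,\varphi_{J-1}$. Stage $J$ is then a deterministic strategy against $\varphi_J$. It is completed within $M$ queries with probability at most $\frac18$. Completing all $T$ stages within $TM/2$ queries requires at least $T/2$ such short stages. By Markov's inequality, this has probability at most $\frac14$.

Thus, with probability at least $\frac12$, all queries of the true run satisfy $\|\nabla E\|\ge c_0$. Averaging yields a fixed choice of the $\varphi_j$ and $u_j$ with this property.

For a deterministic algorithm, use the online answering rule for the first $M$ queries of each stage, and then fix a consistent member. The auxiliary run cannot complete all stages. The first consequence still holds, because the answering rule sees only the queries. Fix directions in the resulting good event, together with members consistent with the answers given. □

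### 4.2 One large eigenvalue

The following family encodes binary search, as does the construction in [6].

**Lemma 4.4.** *For $r=1$ and every integer $m\ge16$, there is a search family of scale $m$ that is $(\lfloor\log_2m\rfloor-3)$-hard.*

*Proof.* For $a\in\{1,\dots,m\}$, let

$$\varphi_a(Y)=5+\big(2\chi(Y-4a+\tfrac12)-1\big)\frac Ym-11\,b(Y-4a).$$

These functions are coercive and coincide outside $[3,4m+1]$. On that interval $|Y|/m\le5$, so (a) holds. We have $\varphi_a'\le-1/m$ for $Y\le4a-\frac12$ and $\varphi_a'\ge1/m$ for $Y\ge4a+\frac12$. Between these points $\varphi_a\le-1$, so (b) holds.

Outside the window $[4a-1,4a+1]$, the function $\varphi_a$ is positive, and it equals $5-Y/m$ on the left and $5+Y/m$ on the right. Until the window is hit, each query therefore has only two possible answers. The windows are disjoint, so a deterministic strategy can hit the window within $M$ queries for fewer than $2^M$ values of $a$. Taking $a$ uniform proves the lemma. □

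### 4.3 Two large eigenvalues

In the plane, we hide a descending valley, following the approach of [13, 4, 9]. Call a $C^\infty$ function $p:\mathbb R\to\mathbb R$ a *path* if

$$p=0\text{ on }(-\infty,1],\qquad|p(s)|\le s\ \ (s\ge0),\qquad|p'|\le\max\chi',\qquad|p''|\le\max|\chi''|.$$

Any heights $p_j$ with $p_j=0$ for $j\le1$ and $|p_j-p_{j-1}|\le1$ define a path by

$$p(s)=p_{j-1}+(p_j-p_{j-1})\chi(s-j+1),\qquad s\in[j-1,j].\tag{4.7}$$

Let $\sigma(s)=\sqrt{1+s^2}$ and $c_1=1/(2\max\chi')\le\frac12$. For a path $p$, define

$$d(s)=m+12\int_{-\infty}^s\chi(s'+2)\,\chi(m+1-s')\,ds',$$

$$\varphi_p(s,v)=3+\frac{\sigma(s)+c_1\sigma(v)-d(s)\,b(v-p(s))}m.$$

**Lemma 4.5.** *For every sufficiently large integer $m$, the functions $\varphi_p$ form a search family of scale $m$. This family is deterministically $\lfloor cm\rfloor$-hard, and it is $\lfloor cm/\log^2m\rfloor$-hard.*

*Proof.* Coercivity and (a) follow from $m\le d\le13m+36$ and the bounds on the derivatives of $\sigma$, $d$, $b$ and $p$. For (b), it suffices to bound one of the quantities

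$$\begin{aligned}e_1&:=m(\partial_s\varphi_p+p'\partial_v\varphi_p)=\sigma'(s)+c_1\sigma'(v)p'(s)-d'(s)\,b,\\ e_2&:=m\,\partial_v\varphi_p=c_1\sigma'(v)-d(s)\,b'\end{aligned}$$

away from zero. Here $b$ and $b'$ are evaluated at $v-p(s)$.

If $s\le-1$, then $e_1\le-1/\sqrt2$. If $|s|\le1$ and $|v|\le\frac12$, then $e_1\le-11$. If $|s|\le1$ and $|v|>\frac12$, the two terms of $e_2$ do not have opposite signs, so $|e_2|\ge c_1\sigma'(\frac12)$.

For $s\ge1$, the first two terms of $e_1$ have a sum in $[\frac15,\frac32]$. There are four cases.

- If $b\le\frac1{120}$ or $s\ge m+1$, then $e_1\ge\frac1{10}$.
- If $\frac1{120}\le b\le\frac12$, then $|b'|\ge c$, so $|e_2|\ge cm-\frac12\ge1$.
- If $b\ge\frac12$ and $s\le m$, then $e_1\le-4$.
- If $b\ge\frac12$ and $m\le s\le m+1$, then $|v|\le m+2$ and $d\ge13m$. Hence $\varphi_p\le-2+7/(2m)\le-1$.

This proves (b).

Say that $(s,v)$ is *near* $p$ if $|v-p(s)|\le1$. A query that is not near $p$ receives the *background answer*, which does not depend on $p$. Any answer at $(s,v)$ depends only on the restriction of $p$ to $(-\infty,s]$. Finally, opening $\varphi_p$ requires $d(s)b\ge3m$. For $m>24$, an opening query is therefore near $p$ and has $s>m/12$.

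**Deterministic hardness.** We use (4.7) with integer heights. The *column* of a query $(s,v)$ is $j=\lceil s\rceil$. The query is not near $p$ if $|v-p_j|>2$, and this condition excludes at most five values of $p_j$.

Let $N_i(j)$ count those of the first $i$ queries whose column is at most $j$. Let $J_i$ be the least maximizer of $N_i(j)-j/3$ over the integers $j\ge1$. Since $N_i-N_{i-1}$ is nondecreasing in $j$, the sequence $J_i$ is nondecreasing. Moreover, $J_0=1$ and

$$J_i\le3i+1,\qquad N_i(J_i+k)-N_i(J_i)\le k/3\quad(k\ge1).\tag{4.8}$$

From any height in column $J_i$, a path can be continued arbitrarily far while avoiding the values excluded in later columns by the first $i$ queries. Indeed, a nonempty finite set of reachable heights gains at least two elements per column before exclusions. By induction and (4.8), at least $1+2k-5k/3\ge1$ heights are reachable after $k$ columns.

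On receiving query $i$, extend the fixed heights from column $J_{i-1}$ to column $J_i$, avoiding the values excluded by the first $i-1$ queries. Answer according to the fixed heights if the column of query $i$ is at most $J_i$. Otherwise give the background answer. By the preceding paragraph, these answers are always consistent with some path. If $3M+1\le m/12$, none of the first $M$ queries opens $\varphi_p$.

**Randomized hardness.** We use a multiscale unpredictable path in the spirit of [3, 8], together with a resampling argument in the spirit of [1]. Let $l_0=\lceil\log_2m\rceil$. For $0\le l<l_0$, let $p^l$ be given by (4.7), where the heights $p^l_j$, $j\ge2$, are all independent and uniform on $[0,1]$. Then

$$p(s)=\frac1{l_0}\sum_{l<l_0}2^lp^l(2^{-l}s)$$

is a path. For $1\le i\le k_0:=\lfloor m/12\rfloor$, obtain $p^{(i)}$ by redrawing all random heights $p^l_j$ with $(j-1)2^l\ge i$. The pair $(p,p^{(i)})$ is exchangeable, and the two paths agree on $(-\infty,i]$.

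Suppose that $s-i\ge2$, and take the largest $l<l_0$ with $2^{l+1}\le s-i$. Then $2^l\ge\min\{s-i,m\}/4$. Both heights of level $l$ that determine the value at $s$ are redrawn, and one of them has coefficient at least $2^l/(2l_0)$. Therefore

$$\Pr\big[(s,v)\text{ is near }p^{(i)}\,\big|\,p\big]\le\frac{16\,l_0}{\min\{s-i,m\}}.\tag{4.9}$$

Fix a deterministic strategy with $M$ queries. Let $\mathcal A_i$ be the event that its run on $p$ contains a query near $p^{(i)}$ with $s>i$. Define $\mathcal A_i'$ by exchanging the two paths. The run on $p$ is determined by $p$, so summing (4.9) over its queries and over $i$ gives

$$\sum_{i\le k_0}\Pr[\mathcal A_i]\le CM\log^2m.$$

Here we bound by one the at most two terms per query with $0<s-i<2$.

Suppose that the run on $p$ opens $\varphi_p$. Then it has a first query with $s>i$ that is near $p$ or $p^{(i)}$. All earlier answers are the same for both paths, so this query occurs in both runs. Hence $\mathcal A_i$ or $\mathcal A_i'$ occurs. The opening probability is thus at most $2\Pr[\mathcal A_i]$ for every $i\le k_0$. Averaging over $i$ bounds it by $CM\log^2m/m$, which completes the proof. □

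### 4.4 Proof of Theorem 4.1 and optimality

*Proof of Theorem 4.1.* Let $m=\max\{m_0,\lceil\sqrt\kappa\rceil\}$, where the absolute constant $m_0$ is large enough for Lemmas 4.4 and 4.5 to give $M\ge1$. Since $m^2\le C\kappa$, the functions in Proposition 4.3 satisfy $\pm\nabla^2E\preceq C_2H/\lambda$ for an absolute constant $C_2$.

Put $a=2\sqrt\varepsilon/c_0$ and $\lambda'=\lambda/C_2$, and define

$$F(x)=\frac{a^2}{\lambda'}\,E\Big(\frac{\lambda'x}a\Big),\qquad g=f-F.$$

Then $0\preceq\nabla^2g\preceq2H$, and a query to $g$ is equivalent to a query to $E$. The initial gap is at most $CT\varepsilon/\lambda$, which is at most $\Delta$ for $T=\lfloor c\tau\rfloor$. Since $h=0$, the residual equals $\|\nabla F\|$. It is at least $2\sqrt\varepsilon$ wherever $\|\nabla E\|\ge c_0$.

By Proposition 4.3, more than $TM/2$ calls are needed. Lemma 4.4 gives (i), and Lemma 4.5 gives (ii) and (iii). The condition on $n$ in Proposition 4.3 holds because $M\le C\sqrt\kappa$. □

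Combining Theorems 3.3 and 4.1 gives the following.

**Corollary 4.6.** (Optimal complexity) *Let $\tau=\lambda\Delta/\varepsilon\ge C\log(2\kappa)$ and $n\ge C\tau^3\log(\tau\kappa)$. Over the instances of (1.1) satisfying Assumption 2.2, the worst-case number of oracle calls needed to find an $\varepsilon$-stationary pair is*

$$\Theta\Big(\frac{\lambda\log(2\Lambda/\lambda)\,\Delta}\varepsilon\Big)\quad\text{for }r=1,\qquad\qquad\Theta\Big(\frac{\sqrt{\lambda\Lambda}\,\Delta}\varepsilon\Big)\quad\text{for }r=2.$$

*The first statement holds for both deterministic and randomized algorithms. The second holds for deterministic algorithms, and up to a factor $O(\log^2(2\kappa))$ for randomized ones.*

**Remark 4.7.** (More large eigenvalues) *For $r\ge3$, Theorem 3.3 still gives $O_r(\lambda\Delta/\varepsilon+\log(2\kappa))$ subgradients, but its total number of oracle calls is no better than $O(\Lambda\Delta/\varepsilon)$. For $r\ge7$, no better total is possible. Indeed, it is proved in [15] that randomized first-order methods need $\Omega(\Lambda\Delta/\varepsilon)$ queries to reach squared gradient norm $\varepsilon$ for $\Lambda$-smooth functions $E$ on $\mathbb R^7$, and one can take $g=\frac\Lambda2\|y\|^2-E$. We do not determine the optimal total for $3\le r\le6$.*

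## A Proof of Lemma 3.1

*Proof.* After dividing $q$ by $\eta$, we may assume that $\eta=1$. Set

$$\rho_k=4^{-k},\qquad\eta_k=2-2^{-k},\qquad m_k=2^{k+3}+\big\lceil\sqrt{2^{1-k}K}\,\big\rceil,\qquad\delta_k=\rho_k/m_k.$$

For $k\ge1$, these choices give

$$2\delta_k+K\delta_k^2<(\eta_k-\eta_{k-1})\rho_k.\tag{A.1}$$

We construct boxes $B_k\subseteq Q$, with vertices in $\rho_k\mathbb Z^r$ and sides at most $3\rho_k$, and points $\alpha^k\in B_k$ such that

$$q(\beta)>q(\alpha^k)-\eta_k|\beta-\alpha^k|\qquad\text{for all }\beta\in\partial B_k.\tag{A.2}$$

Boundaries of the $B_k$ are taken relative to $Q$. We start from $B_0=Q$ and $\alpha^0=0$, for which (A.2) is vacuous.

At step $k$, evaluate $q$ on the set $\mathcal N_k$ of points of $B_{k-1}\cap\delta_k\mathbb Z^r$ having at least one coordinate in $\rho_k\mathbb Z$. Let $\alpha^k$ minimize $q$ among the points $\beta\in\mathcal N_k\cup\{\alpha^{k-1}\}$ that satisfy

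$$q(\beta)\le q(\alpha^{k-1})-\eta_{k-1}|\beta-\alpha^{k-1}|.\tag{A.3}$$

By the triangle inequality, any point violating (A.3) satisfies $q(\beta)>q(\alpha^k)-\eta_{k-1}|\beta-\alpha^k|$. This strict inequality therefore holds on $\partial B_{k-1}$. By the choice of $\alpha^k$, its non-strict version holds on all of $\mathcal N_k$.

Take a cube of side $3\rho_k$, with vertices in $\rho_k\mathbb Z^r$, whose central cell contains $\alpha^k$. Let $B_k$ be its intersection with $B_{k-1}$. A point $\beta\in\partial B_k\setminus\partial B_{k-1}$ has a coordinate in $\rho_k\mathbb Z$ and satisfies $|\beta-\alpha^k|\ge\rho_k$.

Let $p$ be a $K$-upper gradient at $\beta$. Round the other coordinates of $\beta$ to $\delta_k\mathbb Z$ in directions that do not increase $\langle p,\cdot\rangle$. This gives $\beta'\in\mathcal N_k$ with $|\beta'-\beta|\le\delta_k$ and $q(\beta')\le q(\beta)+K\delta_k^2$. Hence

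$$q(\beta)\ge q(\alpha^k)-\eta_{k-1}|\beta-\alpha^k|-2\delta_k-K\delta_k^2,$$

and (A.1) proves (A.2).

Stop at the first $k$ with $3K\rho_k<\frac12$, and return $\alpha=\alpha^k$. Summing (A.3) along the iterates gives (i).

If $|\alpha|\le\frac12$, then $B_k$ lies in the interior of $Q$, and (A.2) shows that $\alpha$ is interior to $B_k$. Let $p\ne0$ be a $K$-upper gradient at $\alpha$. The point $\alpha-s\operatorname{sign}(p)$ lies on $\partial B_k$ for some $s\in(0,3\rho_k]$. Then (A.2) gives $-s\|p\|_1+Ks^2>-2s$, which proves (ii).

Finally, $\#\mathcal N_k\le13r(12m_k+1)^{r-1}$, and the last index satisfies $2^k=O(\sqrt K)$. Summing over $k$ gives $O_r(S_r(K))$ evaluations. □

## B Proof of (4.4)

*Proof.* The separable sum in (4.2) has bounded partial derivatives and a bounded diagonal Hessian. It therefore suffices to consider $G_1$.

Each $G_k$ is a convex combination of $P_k,\dots,P_T,\varphi_T$, with weights independent of $Y$. By (a), its first two derivatives in $Y$ are bounded by an absolute constant, and so is $G_{k+1}-P_k$. Let $\pi_k=\prod_{l<k}\chi_l$ and $\chi_k'=\chi'(t_k-1)$. Then

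$$\partial_kG_1=\pi_kU_k,\qquad U_k:=\chi_k'(G_{k+1}-P_k)+(1-\chi_k)\partial_kP_k.$$

The function $1-\chi$ is nonnegative and has a bounded second derivative, so $(\chi')^2\le C(1-\chi)$. Consequently,

$$U_k^2+\|\nabla_YU_k\|^2\le C(1-\chi_k),\qquad|\partial_kU_k|\le C.$$

This bounds $\partial_kG_1$ and $\partial_k^2G_1$. Since $\pi_k(1-\chi_k)=\pi_k-\pi_{k+1}$, it also gives

$$\sum_k\|\nabla_Y\partial_kG_1\|^2\le C\sum_k\pi_k(1-\chi_k)\le C.$$

For $i<k$, we have $\partial_i\partial_kG_1=\chi_i'U_k\prod_{l<k,\,l\ne i}\chi_l$. Thus

$$\sum_{i<k}(\partial_i\partial_kG_1)^2\le C\sum_{i<k}(1-\chi_i)(1-\chi_k)\prod_{l<k,\,l\ne i}\chi_l\le C.$$

For the last inequality, consider independent trials with success probabilities $\chi_l$. The summand is the probability that the first two failures occur at $i$ and $k$, and these events are disjoint. Every block of $\nabla^2G_1$ is therefore bounded independently of $T$. □

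## References

[1] S. Aaronson. Lower bounds for local search by quantum arguments. *SIAM Journal on Computing*, 35, 804–824, 2006.

[2] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1–58, Cambridge University Press, 1997.

[3] I. Benjamini, R. Pemantle and Y. Peres. Unpredictable paths and percolation. *Annals of Probability*, 26, 1198–1211, 1998.

[4] S. Bubeck and D. Mikulincer. How to trap a gradient flow. *Conference on Learning Theory*, 940–960, 2020.

[5] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 71–120, 2020.

[6] S. Chewi, S. Bubeck and A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. *Algorithmic Learning Theory*, 2023. arXiv:2209.07513.

[7] N. Doikov, S. U. Stich and M. Jaggi. Spectral preconditioning for gradient methods on graded non-convex functions. *International Conference on Machine Learning*, 2024.

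[8] O. Häggström and E. Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\varepsilon$ dimensions. *Annals of Probability*, 26, 1212–1231, 1998.

[9] A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *Conference on Learning Theory*, 2023. arXiv:2310.09157.

[10] N. Karmarkar. A new polynomial-time algorithm for linear programming. *Combinatorica*, 4, 373–395, 1984.

[11] T. Liu and A. Takeda. An inexact successive quadratic approximation method for a class of difference-of-convex optimization problems. *Computational Optimization and Applications*, 82, 141–173, 2022.

[12] G. C. Shephard. Combinatorial properties of associated zonotopes. *Canadian Journal of Mathematics*, 26, 302–321, 1974.

[13] S. A. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 3, 60–80, 1993.

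[14] B. von Hohenbalken. Simplicial decomposition in nonlinear programming algorithms. *Mathematical Programming*, 13, 49–68, 1977.

[15] H. Zhou, C. Liu and T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. Preprint, arXiv:2612.39689, 2026.

[16] Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. Preprint, arXiv:2612.42959.
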